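# When Is a Single Switch Optimal for Stabilizing Protein Folding Intermediates?

Claude

*Autonomous unpublished manuscript*

## Abstract

Chemical stabilizers enrich a chosen conformation of a protein, but their cost and toxicity make the dosing schedule important. Wang, Peng, Jia and Hong studied this problem for two-state and three-state models, and obtained a Bang-Bang control with one switch for the in-vitro two-state model. Here we treat any irreducible first-order folding network, in vitro or in vivo, with a non-degrading stabilizer that binds one conformation. We prove that dosing at the maximal rate and then stopping is optimal for all binding constants and control parameters if and only if the return probability of that conformation is nonincreasing in time. Every network with detailed balance satisfies this condition. Under it, we determine the long-time limit of the switching time, and we prove that the optimal control is unique whenever the untreated target population is nondecreasing. Without the last assumption, even the three-state model can have two optima. Finally, when sequential aggregation is included, the Bang-Bang property fails on an open set of parameters, where every optimal control has singular arcs and infinitely many switches.

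## 1. Introduction

Partially folded states of proteins are often too rare to be observed or used directly. A small molecule that binds such a state raises its population. Since the molecule may be expensive or harmful, one would like to know how much of it to add, and when.

Optimal control has been applied to the inhibition of protein aggregation in [2, 3], and [3] contains a single-switch result for a scalar logistic model. The problem considered here was formulated by Wang, Peng, Jia and Hong [1]. For two-state and three-state models, they deduced from Pontryagin's principle that an optimal control is Bang-Bang provided its switching function has finitely many zeros. For the in-vitro two-state model they outlined a proof that there is at most one switch. They approximated the optimal switching time (OST) by replacing the terminal state with a steady state. For a model with aggregation, they stated that the Bang-Bang form persists and left the number of switches open.

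Related results are known in other settings. Taghavian, Drummond and Johansson [4] showed, by summation by parts, that a decreasing impulse response makes the largest feasible input optimal in linear monotone problems. Our criterion is of the same kind, although the binding reaction here is nonlinear. Celani and Puliafito [5] give a condition for front-loading a dose budget in a cancer model. The graphical test for monotonicity in reaction coordinates [6] does not apply even to the three-state model, whose intermediate takes part in three reactions.

In this study we eliminate the folding network in favor of a single memory kernel. This gives a necessary and sufficient condition for the single-switch strategy with any number of conformations, and no hypothesis on the switching function is needed (Theorem 1). Under this condition we address uniqueness (Theorem 2) and replace the approximate OST of [1] by proved limits (Theorem 3). We then answer the aggregation question: for suitable parameters, optimal controls switch infinitely often and are not Bang-Bang (Theorem 4). The proofs of the theorems are in the appendices.

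## 2. Methods

### 2.1. Kinetic model for a general folding network

Let $z\in\mathbb R^d$, $d\ge2$, list the concentrations of the unbound conformations. The first is the target I, which binds the stabilizer through $\mathrm{I+S\rightleftharpoons IS}$ with forward and backward rate constants $a,b>0$. Write
$$x=z_1=[\mathrm I],\qquad c=[\mathrm{IS}],\qquad s=[\mathrm S],\qquad y=x+c,\qquad K=a/b.$$
If $u$ is the addition rate, the kinetic equations are
$$\dot z=Az+f-e_1\dot c,\qquad \dot c=axs-bc,\qquad s=m-c,\qquad m(t)=\int_0^tu, \tag{1}$$
with $z(0)\ge0$ and $c(0)=0$. The matrix $A$ is irreducible, with nonnegative off-diagonal entries and nonpositive column sums. We consider two situations.

- **In vitro:** all column sums vanish, $f=0$, and $P=\sum_iz_i(0)>0$.
- **In vivo:** some column sum is negative, and $0\ne f\ge0$. Then $A$ is stable and $z_*=-A^{-1}f$ is positive.

All four folding models of [1] have this form. Concentrations remain nonnegative, and irreducibility gives $x(t)>0$ for $t>0$.

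### 2.2. Return probability

Let $x_0(t)$ be the target concentration when $u=0$, and set
$$G(t)=(e^{tA})_{11},\qquad g=-\dot G.$$
Thus $G(t)$ is the probability that a molecule started in I is in I at time $t$, in the absence of stabilizer. We have $G(0)=1$ and $0<G(t)<1$ for $t>0$. Variation of constants gives $x=x_0-G*\dot c$, where $*$ denotes convolution on $[0,t]$. Integration by parts then yields
$$y=x_0+g*c. \tag{2}$$
Our central condition is
$$G\ \text{is nonincreasing on }[0,\infty). \tag{R}$$

### 2.3. The optimal control problem

As in [1], given a terminal time $T>0$ and a tolerance $w>0$, we minimize
$$J[u]=-w\,y(T)+\int_0^Tu\,dt \tag{3}$$
over measurable controls with $0\le u\le u_{\max}$. Controls that agree almost everywhere are identified. For $0\le\tau\le T$, let $u_\tau$ equal $u_{\max}$ on $[0,\tau)$ and $0$ afterwards. Let $Y(\tau)$ be the resulting value of $y(T)$. It is a smooth function of $\tau$.

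We also need the marginal gain of a small dose given at time $t$ to the untreated system. Linearizing (1) and (2) shows that it equals
$$p(t)=\int_t^Tg(T-r)\gamma_t(r)\,dr,\qquad \frac{d\gamma_t}{dr}=ax_0(1-\gamma_t)-b\gamma_t,\quad \gamma_t(t)=0. \tag{4}$$

## 3. Results

### 3.1. Optimal strategy for a general network

**Theorem 1.** *Fix $A$, $f$ and $z(0)$ as in Section 2.1.*

*(a) Suppose (R) holds. For all positive $a,b,T,w,u_{\max}$, an optimal control exists, and every optimal control equals $u_\tau$ for some $\tau\in[0,T)$. Moreover, among controls with total dose $u_{\max}\tau$, the control $u_\tau$ maximizes $y(t)$ at every time, and it is the only maximizer of $y(T)$.*

*(b) If (R) fails, there are positive $a,b,T,w,u_{\max}$ for which no $u_\tau$ is optimal.*

*(c) Condition (R) holds under detailed balance, that is, when $A_{ij}\nu_j=A_{ji}\nu_i$ for some positive vector $\nu$.*

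Part (c) places no restriction on generation or degradation rates. It covers every tree-shaped network, including the four models of [1]. For these networks, part (a) also proves the superiority of early dosing observed numerically in [1, Section 3.2].

Driven cycles can violate (R). For example, the irreversible three-cycle with unit rates has $G(t)=\frac13+\frac23e^{-3t/2}\cos(\sqrt3\,t/2)$.

### 3.2. Uniqueness of the optimal switching time

Theorem 1 reduces the problem to maximizing $wY(\tau)-u_{\max}\tau$. We call any maximizer an OST.

**Theorem 2.** *(a) Suppose (R) holds and $x_0$ is nondecreasing on $[0,T]$. Then $Y''<0$ on $(0,T)$, and the optimal control is unique. If $wp(0)\le1$, then $OST=0$. Otherwise the OST is the unique root in $(0,T)$ of $wY'(\tau)=u_{\max}$.*

*(b) Consider the in-vitro model $\mathrm{U\rightleftharpoons I\rightleftharpoons F}$, with rate constants $k_{ui}^\pm,k_{if}^\pm$ and all protein initially unfolded. Fix any positive $k_{ui}^\pm,k_{if}^+,a,b,P,u_{\max}$. There is a $T$ such that, for every sufficiently small $k_{if}^->0$, some $w$ admits at least two optimal controls.*

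The hypothesis on $x_0$ holds whenever $Az(0)+f\ge0$, in particular for a system initially at steady state. For an unfolded initial state in vitro, it holds in the two-state model, and in the three-state model when $k_{ui}^+\le k_{if}^-$ (Appendix B).

### 3.3. The switching time for a long terminal time

In vitro, put
$$\pi=G(\infty),\qquad \kappa=\frac1{K\pi},\qquad \psi=w(1-\pi).$$
In vivo, put
$$x_*=(z_*)_1,\qquad \Gamma=\int_0^\infty G,\qquad h(\theta)=x_*-\frac{\theta}{K(1-\theta)},\qquad \theta_\infty=\frac{Kx_*}{1+Kx_*}.$$
Let $\theta_0\in(0,\theta_\infty)$ be the unique solution of $h(\theta_0)=\Gamma u_{\max}\theta_0$, and define
$$\Psi(\theta)=1+\Gamma u_{\max}\int_{\theta_0}^{\theta}\frac{dr}{h(r)},\qquad \theta_0\le\theta<\theta_\infty.$$

**Theorem 3.** *Suppose (R) holds. Let $T\to\infty$ with the other parameters fixed, and choose any OST for each $T$.*

*(a) In vitro, $OST\to0$ if $\psi\le1+\kappa/P$. Otherwise*
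$$OST\longrightarrow\frac1{u_{\max}}\left[P-\kappa+(\psi-2)\sqrt{\frac{\kappa P}{\psi-1}}\,\right]. \tag{5}$$

*(b) In vivo, $OST/T\to0$ if $w\theta_\infty\le1$. Otherwise $OST/T\to1/\Psi(\theta_1)\in(0,1)$, where $\theta_1$ is the unique root in $(\theta_0,\theta_\infty)$ of*
$$\theta-\frac{h(\theta)\Psi(\theta)}{\Gamma u_{\max}}=\frac1w. \tag{6}$$

Expression (5) was found in [1] for the two in-vitro models, with the threshold $\psi>1$. Part (a) justifies it, extends it and corrects the threshold, since (5) is negative for $1<\psi<1+\kappa/P$.

In vivo, the approximation in [1] is $OST=T$ above threshold. Part (b) shows that dosing in fact stops for a positive fraction of the horizon. The dose grows in proportion to $T$, and so does the time needed to synthesize the protein that binds it.

## 4. Discussion

### 4.1. Nonlinear strategies for stabilizer addition

Suppose $\dot m=\varphi(u)$, where $\varphi$ is continuous and strictly increasing with $\varphi(0)=0$. The case $\varphi(u)=\sqrt u$ appears in [1]. Under (R), *every optimal control is nonincreasing*.

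Indeed, the nonincreasing rearrangement $\tilde u$ of $u$ has the same integral, and $\int_0^t\varphi(\tilde u)\ge\int_0^t\varphi(u)$ for all $t$. Equality for all $t$ forces $u=\tilde u$. In every other case, Lemma 2 of Appendix A gives $J[\tilde u]<J[u]$.

### 4.2. Free terminal time

Now minimize $\sigma t_f+\int_0^{t_f}u$, with $\sigma>0$, subject to $y(t_f)=y_{tar}>y(0)$. If (R) holds and the target is reachable, *an optimum exists and every optimal control has the form $u_\tau$*.

Indeed, by Theorem 1(a), front-loading any other control reaches the target strictly earlier with no larger dose. The feasible pairs $(\tau,t_f)$ whose cost is at most a given value form a compact set, so the minimum is attained.

### 4.3. Inclusion of protein aggregation

The aggregation model of [1] extends the in-vitro three-state model by aggregates of sizes $2,\dots,n$, with concentrations $I_j$. Put $I_1=x$, $v_j=k_e^+xI_j-k_e^-I_{j+1}$ for $j<n$, and $v_n=0$. Then
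$$\dot I_j=v_{j-1}-v_j\qquad(2\le j\le n), \tag{7}$$
and $\dot x$ acquires the term $-2v_1-\sum_{j\ge2}v_j$. All protein is initially unfolded, and the objective is still (3).

**Theorem 4.** *Let $n\ge2$ and $0<\varepsilon<1$. For every sufficiently large $T$, there is a nonempty open set of positive values of the rate constants, $P$, $w$ and $u_{\max}$ on which optimal controls exist and each has the following properties.*

*(i) It satisfies $u_{\max}/10<u<u_{\max}/2$ almost everywhere on a union of intervals of total length at least $(1-\varepsilon)T$.*

*(ii) There is a $t_*\in(0,T)$ such that every right neighborhood of $t_*$ contains an interval where $u=0$ and an interval where $u=u_{\max}$.*

Thus the Bang-Bang statement of [1, Section 4.3] does not hold in general, even if only dimers form. Dimerization wastes protein at a rate quadratic in $x$, so it pays to hold $x$ at an intermediate level by steady dosing. Property (ii) is Fuller's chattering phenomenon [8]. The parameters in our proof have widely separated scales and are not fitted to a particular protein.

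## 5. Conclusion

For a first-order folding network with one binding conformation, the single-switch strategy is optimal for all binding and control parameters exactly when the return probability is nonincreasing. Under this condition the OST has explicit long-time limits, and it is unique if the untreated target population never decreases. Aggregation can destroy both the single switch and the Bang-Bang form.

## Appendix A. Comparison of dosing strategies

**Lemma 1.** *Assume (R). Let $\alpha,\beta,\rho$ be bounded measurable functions with $\beta,\rho\ge0$, and suppose*
$$\dot v+\alpha v=\beta\int_{t_0}^tg(t-r)v(r)\,dr+\rho,\qquad v(t_0)\ge0.$$
*Then $v\ge v^0\ge0$, where $v^0$ solves the same problem with $\beta=0$.*

*Proof.* An integrating factor gives $v=v^0+\mathcal Vv$, where $\mathcal V$ is a Volterra operator with bounded nonnegative kernel. Hence $v=\sum_{j\ge0}\mathcal V^jv^0\ge v^0$. ∎

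**Lemma 2.** *Assume (R). Consider two bounded nonnegative addition rates whose cumulative doses satisfy $\tilde m\ge m$ on $[0,T]$. Then $0\le\tilde c-c\le\max(\tilde m-m)$ and $\tilde y\ge y$. If $\tilde m\not\equiv m$, then $\tilde y(T)>y(T)$.*

*Proof.* Denote differences by $\Delta$. We have $\Delta(xs)=\tilde s\Delta x+x\Delta s$, and (2) gives $\Delta x=g*\Delta c-\Delta c$. Therefore
$$\Delta\dot c+(a\tilde s+ax+b)\Delta c=a\tilde s\,(g*\Delta c)+ax\,\Delta m.$$
By Lemma 1, $\Delta c\ge0$, and $\Delta c>0$ after any time at which $\Delta m>0$. The function $g$ is analytic with $g(0)=-A_{11}>0$, so it is positive almost everywhere. The claims about $y$ follow from (2).

Let $D=\max\Delta m$. Since $g*1=1-G$, the function $D-\Delta c$ solves the same equation with initial value $D$ and source
$$a\tilde sDG+ax(D-\Delta m)+bD\ge0.$$
Lemma 1 gives $\Delta c\le D$. ∎

**Proof of Theorem 1(a).** A control with total dose $u_{\max}\tau$ satisfies $m(t)\le u_{\max}\min(t,\tau)$, and the right side is the cumulative dose of $u_\tau$. Lemma 2 gives the maximality statements, and hence $J[u_\tau]<J[u]$ unless $u=u_\tau$. An optimum exists because $Y$ is continuous.

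For $\tau<\tau'$, the two trajectories agree until time $\tau$. Lemma 2 and (2) give
$$0<Y(\tau')-Y(\tau)\le u_{\max}(\tau'-\tau)\,[1-G(T-\tau)]. \tag{A1}$$
Taking $\tau'=T$ and $\tau$ close to $T$ shows that $u_T$ is not optimal. ∎

**Proof of Theorem 1(b).** Choose $0<r_1<r_2<T$ with $G(r_1)<G(r_2)$. Put $t_1=T-r_2$ and $t_2=T-r_1$, so that $t_1<t_2$. Fix $b=1$ and let $a\to\infty$. In (4), $0\le\gamma_t\le1$ and $\gamma_t(r)\to1$ for $r>t$, so $p(t)\to1-G(T-t)$. We can therefore fix $a$ and $w>0$ with
$$p(t_1)<1/w<p(t_2).$$
For $u=u_{\max}v$ with $0\le v\le1$, linearization gives, uniformly in $v$,
$$J[u]=J[0]+u_{\max}\int_0^T(1-wp)v\,dt+O(u_{\max}^2).$$
The integral is minimized by the indicator of $\{wp>1\}$. The indicator of any interval $[0,\tau)$ equals $1$ on a fixed neighborhood of $t_1$ or equals $0$ on a fixed neighborhood of $t_2$. It thus exceeds the minimum by a positive amount independent of $\tau$. For small $u_{\max}$, no $u_\tau$ is optimal. ∎

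**Proof of Theorem 1(c).** This is the classical spectral representation for reversible chains [7]. With $D=\operatorname{diag}\nu$, the matrix $D^{-1/2}AD^{1/2}$ is symmetric and has eigenvalues $-\lambda_i\le0$. Hence $G(t)=\sum_i\omega_ie^{-\lambda_it}$ with $\omega_i\ge0$. ∎

## Appendix B. Uniqueness and non-uniqueness

We call a linear system *cooperative* if its matrix has nonnegative off-diagonal entries. Such a system preserves nonnegativity under nonnegative forcing.

### B.1. Proof of Theorem 2(a)

*The binding flux is nonnegative.* Put $v=\dot c$. By (2), $\dot x=\dot x_0-v+g*v$. Hence
$$\dot v+(as+ax+b)v=as\,(g*v)+as\,\dot x_0+axu,\qquad v(0)=0.$$
Lemma 1 gives $v\ge0$.

*First derivatives.* Use the control $u_\tau$ with $0<\tau<T$. For $t\ge\tau$ define
$$\gamma=\partial_\tau c,\qquad \zeta=-\partial_\tau z,\qquad \chi=c/\tau-\gamma.$$
At $t=\tau$ we have $\gamma=0$, $\zeta=0$ and $\chi\ge0$. Since $s=u_{\max}\tau-c$,
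$$\partial_\tau s=u_{\max}-\gamma=s/\tau+\chi.$$
Differentiating the binding equation gives
$$\dot\gamma=-as\zeta_1+ax\,\partial_\tau s-b\gamma=-as\zeta_1+(ax+b)\chi+v/\tau. \tag{B1}$$
Consequently,
$$\dot\zeta=A\zeta+e_1\big[-as\zeta_1+(ax+b)\chi+v/\tau\big],\qquad \dot\chi=as\zeta_1-(ax+b)\chi.$$
This system is cooperative with nonnegative forcing. Thus $\zeta\ge0$ and $\chi\ge0$, and so $\partial_\tau s\ge0$.

*Second derivative.* By (2), $\zeta_1=\gamma-\int_\tau^tg(t-r)\gamma(r)\,dr$. Put $\xi=-\partial_\tau\gamma$ and differentiate the first equality in (B1). No boundary term arises, because $\gamma(\tau)=0$. We obtain
$$\dot\xi+(as+ax+b)\xi=as\int_\tau^tg(t-r)\xi(r)\,dr+2a\zeta_1\,\partial_\tau s.$$
Differentiating the identity $\gamma|_{t=\tau}=0$ gives $\xi(\tau)=\dot\gamma(\tau)=ax(\tau)u_{\max}>0$. Lemma 1 yields $\xi>0$, and therefore
$$Y''(\tau)=-\int_\tau^Tg(T-r)\xi(r)\,dr<0.$$
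The remaining claims follow from $Y'(0)=u_{\max}p(0)$ and $Y'(T)=0$. ∎

We also check the examples listed after Theorem 2. For $u=0$ we have $\dot z=e^{tA}(Az(0)+f)$, which covers the first. In the two-state example, $x_0$ is a positive multiple of $1-e^{-\lambda t}$ with $\lambda>0$. In the three-state example, eliminating $[\mathrm U]$ gives
$$\dot x_0=k_{ui}^+P+(k_{if}^--k_{ui}^+)[\mathrm F]-(k_{ui}^++k_{ui}^-+k_{if}^+)x_0,\qquad \dot{[\mathrm F]}=k_{if}^+x_0-k_{if}^-[\mathrm F].$$
If $k_{ui}^+\le k_{if}^-$, the time derivatives solve a cooperative system with initial value $(k_{ui}^+P,0)$, so they remain nonnegative.

### B.2. Proof of Theorem 2(b)

First take $k_{if}^-=0$. Fix $\tau>0$ and put $m=u_{\max}\tau$. Since $\dot{[\mathrm F]}=k_{if}^+x$, the function $x$ is integrable on $[0,\infty)$. The inequality $\dot c\le amx-bc$ then gives $c\to0$ and $s\to m$.

The vector $([\mathrm U],x,c)$ therefore solves a linear system whose matrix converges to an irreducible cooperative matrix. The principal eigenvalue of the limit is $-\lambda(m)$, where $\lambda(m)\in(0,\min(k_{ui}^+,b))$ solves
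$$k_{if}^+=\lambda\left[1+\frac{k_{ui}^-}{k_{ui}^+-\lambda}+\frac{am}{b-\lambda}\right].$$
The right side increases in both $\lambda$ and $m$, so $\lambda(m)$ is strictly decreasing.

Pairing the system with a positive left eigenvector of the limit shows that $[\mathrm U]+x+c=e^{-\lambda(m)t+o(t)}$. Both U and IS convert directly into I, and all outflow rates are bounded. Hence $x(T)$ is at least a fixed positive multiple of $([\mathrm U]+x+c)(T-1)$. It follows that $Y(\tau)=e^{-\lambda(m)T+o(T)}$.

Thus $Y(2)>2Y(1)$ for some large $T$. This inequality persists for small $k_{if}^->0$. Since $Y(0)\ge0$, it shows that $Y$ is not concave. The least concave majorant of $Y$ is then affine between two contact points $\tau_1<\tau_2$, with a slope $\ell$ that is positive by (A1). For $w=u_{\max}/\ell$, both $u_{\tau_1}$ and $u_{\tau_2}$ are optimal, by Theorem 1. ∎

## Appendix C. Long terminal time

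### C.1. Proof of Theorem 3(a)

Fix a dose $m=u_{\max}\tau$, and let $\bar c=\limsup_{t\to\infty}c(t)$. Since $x_0\to\pi P$ and $\int_0^\infty g=1-\pi$, equation (2) gives $\limsup y\le\pi P+(1-\pi)\bar c$. Choose times tending to infinity along which $c\to\bar c$ and $\dot c\to0$. The binding equation yields
$$\kappa\bar c\le(P-\bar c)(m-\bar c).$$
The reverse inequality holds for $\liminf c$. The function $(P-c)(m-c)-\kappa c$ is strictly decreasing on $[0,\min(P,m)]$. Hence $c(t)$ converges to the unique $c_\infty\in[0,P)$ with
$$m=c_\infty+\frac{\kappa c_\infty}{P-c_\infty}. \tag{C1}$$
It follows that
$$-J[u_\tau]\longrightarrow w\pi P+(\psi-1)c_\infty-\frac{\kappa c_\infty}{P-c_\infty}.$$
By (A1), the convergence is uniform for bounded $\tau$. Optimal doses are at most $wP$, because $J[0]\le0$ and $y\le P$. So every limit point of the optimal doses maximizes the limiting function.

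That function is strictly concave in $c_\infty$. Its maximizer is $0$ if $\psi\le1+\kappa/P$, and $P-\sqrt{\kappa P/(\psi-1)}$ otherwise. Substitution in (C1) gives (5). ∎

### C.2. Proof of Theorem 3(b)

*A uniform bound.* Choose $R\ge1$ with $z(0)\le Rz_*$. Put $Z=Rz_*-z$ and $V=aRx_*s-bc$, so that $\dot c=V-asZ_1$. Then
$$\dot Z=AZ+(R-1)f+e_1(V-asZ_1),\qquad \dot V=aRx_*u-(aRx_*+b)(V-asZ_1).$$
This system is cooperative, with nonnegative data and forcing. Hence $0\le z\le Rz_*$ for all times and all controls.

*The scaled limit.* Take any sequence $T\to\infty$ and controls $u_{\tau_T}$ with $\tau_T/T\to\vartheta$. For $0\le r\le1$, set $C_T(r)=c(Tr)/T$. Integrating the first component of (1) gives
$$|C_T(r)-C_T(r')|=O(|r-r'|+1/T).$$
Along a subsequence, $C_T$ converges uniformly to a Lipschitz function $C$, and $z(T\,\cdot)$ converges weak-* to some $\bar z$. With $\mu(r)=u_{\max}\min(r,\vartheta)$, passing to the limit in (1) in the sense of distributions gives
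$$A\bar z+f=e_1C',\qquad K\bar z_1(\mu-C)=C.$$
The first relation implies $\bar z_1=x_*-\Gamma C'$, since $\Gamma=-(A^{-1})_{11}$.

If $\vartheta=0$, then $C=0$ and $J/T\to0$. If $\vartheta>0$, then almost everywhere $C<\mu$ and
$$\Gamma C'=h(C/\mu),\qquad C(0)=0.$$
Because $h$ is decreasing, this problem has at most one solution. On $[0,\vartheta]$ the solution is $C=\theta_0u_{\max}r$. Afterwards, $\theta=C/\mu$ satisfies $\Gamma u_{\max}\vartheta\,\theta'=h(\theta)$. Its final value therefore satisfies $\Psi(\theta)=1/\vartheta$. Note that $\Psi$ maps $[\theta_0,\theta_\infty)$ bijectively onto $[1,\infty)$. We conclude that
$$-\frac{J[u_{\tau_T}]}T\longrightarrow u_{\max}\frac{w\theta-1}{\Psi(\theta)},\qquad \theta=\Psi^{-1}(1/\vartheta). \tag{C2}$$

*Optimization.* Since the sequence was arbitrary, every limit point of $OST/T$ maximizes the limiting reward. If $w\theta_\infty\le1$, the right side of (C2) is negative, and $\vartheta=0$ is the only maximizer.

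Otherwise let $\Lambda(\theta)$ be the left side of (6). The derivative of (C2) in $\theta$ has the sign of $1/w-\Lambda(\theta)$. We have
$$\Lambda(\theta_0)=0,\qquad \Lambda'=-\frac{h'\Psi}{\Gamma u_{\max}}>0.$$
Also $\Lambda\to\theta_\infty$ as $\theta\to\theta_\infty$, since $h$ has a simple zero there and $\Psi$ grows only logarithmically. So $\theta_1$ exists and is the unique maximizer. ∎

## Appendix D. Optimal controls in the presence of aggregation

### D.1. Two preliminaries

We use two standard facts [11]. The system is affine in the control, its trajectories are bounded and the control set is a compact interval, so an optimal control exists. Moreover, Pontryagin's principle holds. If $H$ is the product of the adjoint vector with the vector field, minus $u$, then the adjoints solve $\dot p=-\partial H/\partial(\text{state})$ with $p(T)=w\nabla y$, and an optimal $u$ maximizes $H$ almost everywhere.

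Here
$$H=(axs-bc)q+(p_s-1)u+H_0,\qquad q=p_c-p_x-p_s,$$
where $H_0$ contains the folding and aggregation terms. Thus $u=u_{\max}$ where $p_s>1$, and $u=0$ where $p_s<1$.

We have $\dot p_s=-axq$. The variable $s$ enters $\dot x$ only through $-axs$, and enters $\dot q$ only through $asq$. It therefore cancels from $\ddot p_s$. Since $u$ enters only $\dot s$, it follows that $p_s\in W^{4,\infty}$ and that $p_s^{(4)}$ is affine in $u$. Its coefficients are polynomials in the states, adjoints and rate constants.

The next lemma forces a small switching function to vanish. It is a local form of the compact-support principle for higher-order equations, and the proof follows the energy method of Bernis [9]. For the connection between such equations and switching, see [10].

**Lemma 3.** *There is an $\varepsilon_0>0$ with the following property. If $\Phi\in W^{4,\infty}(-1,1)$ satisfies $|\Phi|\le\varepsilon_0$ and*
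$$|\Phi^{(4)}|\le1,\qquad \Phi\,\Phi^{(4)}\le-|\Phi|/10\quad\text{a.e.}, \tag{D1}$$
*then $\Phi(0)=0$.*

*Proof.* Let $\varepsilon_0\le1$, and let $C$ denote absolute constants. Interpolation between $\Phi$ and $\Phi^{(4)}$ gives $|\Phi'|\le C\varepsilon_0^{3/4}$ and $|\Phi''|\le C\varepsilon_0^{1/2}$. Hence $W=\Phi'^2-\Phi\Phi''$ satisfies
$$|W|\le C\varepsilon_0^{3/2},\qquad W''=\Phi''^2-\Phi\Phi^{(4)}\ge|\Phi|/10.$$
Since $\int_{-1}^1(1-|t|)W''=W(1)+W(-1)-2W(0)$, we get $\int_{-1/2}^{1/2}|\Phi|\le C\varepsilon_0^{3/2}$.

If $|\Phi|>\varepsilon_0/16$ somewhere in $[-\frac12,\frac12]$, the bound on $\Phi'$ makes this integral at least $\varepsilon_0^{5/4}/C$. That is impossible for small $\varepsilon_0$. Therefore $16\Phi(t/2)$ satisfies all the hypotheses again. Iteration gives $|\Phi(0)|\le16^{-j}\varepsilon_0$ for every $j$. ∎

### D.2. Proof of Theorem 4

Put $\delta=T^{-2}$ and $k=T^{-6}$. We first use the parameters
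$$
\begin{gathered}
k_{ui}^+=k_{if}^-=\delta,\qquad k_{ui}^-=k_{if}^+=\tfrac{1-\delta}2,\qquad a=1,\qquad k_e^+=k,\qquad b=k_e^-=0,\\
P=1/\delta,\qquad u_{\max}=2,\qquad w=\frac{1-6k\delta}{1-\delta}.
\end{gathered}\tag{D2}
$$
Step 6 passes to positive rates. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $T\to\infty$ with $n$ fixed, and are uniform over the controls considered.

**Step 1. Optimal trajectories stay near $x=1/2$ on average.**

Let $M=\sum_{j\ge2}jI_j$ be the aggregated mass. Conservation of protein gives
$$\dot x=1-x-\delta(c+M)-\dot c-\dot M,\qquad \dot c=xs,\qquad \dot M=2kx^2+kx\sum_{j=2}^{n-1}I_j. \tag{D3}$$
Solving the first equation,
$$x(t)=1-e^{-t}-\delta(c+M)(t)-(1-\delta)\int_0^te^{-(t-r)}(\dot c+\dot M)\,dr. \tag{D4}$$
Hence $0\le x\le1$ and $c+M\le T$. The sum $\sum_{j\ge2}I_j$ has derivative $kx^2$, so it is at most $kT$, and $\dot M=2kx^2+O(k^2T)$. From (D3) we then obtain
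$$\dot x=1-x-xs+O(1/T),\qquad c(T)=\int_0^T(1-x)\,dt+O(1). \tag{D5}$$

Write $E[v]=\int_0^Te^{-(T-t)}v(t)\,dt$. Substituting (D4) in (3) gives the exact identity
$$J+w(1-e^{-T})=s(T)+6k\delta\,c(T)+w\delta M(T)+(1-6k\delta)E[\dot c+\dot M].$$
Here $w\delta M(T)=2k\delta\int_0^Tx^2+O(k\delta)$ and $(1-6k\delta)E[\dot M]=2kE[x^2]+O(k\delta)$. Using (D5), we find
$$J=J_T+\mathcal R+2k\delta\int_0^T\left(x-\tfrac12\right)^2dt+O(k\delta), \tag{D6}$$
where $J_T=2k+\frac32k\delta T-w(1-e^{-T})$ does not depend on $u$, and
$$\mathcal R=s(T)+(1-6k\delta)E[\dot c]+2k\big(E[x^2]-1+2\delta c(T)\big).$$

By (D4), $E[x]\ge1-\delta c(T)-T\,E[\dot c]-O(\delta)$. Since $x^2\ge2x-1$ and $4kT<1-6k\delta$, every control satisfies $\mathcal R\ge-O(k\delta)$.

For an upper bound, put $L=30\log T$. On $[0,T-L]$ choose the control that makes $s=\min(t,1)$, namely $u=\dot s+xs\in[0,2]$. Take $u=0$ afterwards. By (D5), $x-\frac12=O(e^{-2t}+1/T)$ on $[1,T-L]$. Thus $\int_0^T(x-\frac12)^2=O(\log T)$.

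On $[T-L,T]$ we have $s\le1$, so (D5) gives $x\ge1/3$. Hence $s(t)\le e^{-(t-T+L)/3}$ there, and
$$s(T)+E[\dot c]=O(T^{-10})=O(k\delta).$$
On the same interval $c\ge c(T)-1$, so (D4) gives $x\le1-\delta(c(T)-1)$. As $\delta^2T^2=\delta$, this implies $E[x^2]\le1-2\delta c(T)+O(\delta)$. This control therefore has $\mathcal R\le O(k\delta)$.

Comparing with it in (D6), every optimal control satisfies
$$\int_0^T\left(x-\tfrac12\right)^2dt=O(\log T). \tag{D7}$$

**Step 2. Scaling of the adjoint equations.**

For (D2) we have $p_c\equiv w$ and $p_U=p_F=:p_R$. Let $p_j$ be the adjoint of $I_j$. Then $p_n\equiv0$, and
$$
\begin{aligned}
-\dot p_R&=\delta(p_x-p_R),\qquad -\dot p_s=xq,\qquad q=w-p_x-p_s,\\
-\dot p_x&=(1-\delta)(p_R-p_x)+sq-k\Big[2x(2p_x-p_2)+\sum_{j=2}^{n-1}I_j(p_x+p_j-p_{j+1})\Big],\\
-\dot p_j&=kx(p_{j+1}-p_j-p_x),\qquad 2\le j\le n-1.
\end{aligned}
$$
Consider the vector $(p_R,p_x,w-p_s,p_2,\dots,p_n)$ in reversed time. Apart from terms of norm $O(k)$, its matrix is cooperative with zero row sums. Its maximum norm is therefore at most $we^{O(kT)}=O(1)$. Since $p_j(T)=0$, it follows that $p_j=O(kT)$.

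Define
$$(\Phi,Q,B)=\frac{(p_s-1,\ q,\ p_x-p_R)}{4k\delta},\qquad r_j=\frac{p_j}\delta=O(T^{-3})\quad(j\ge2),$$
and
$$r_1=\frac{p_x}\delta=\omega-4k(\Phi+Q),\qquad \omega=\frac{w-1}\delta=1+o(1).$$
The adjoint equations become
$$\dot\Phi=-xQ,\qquad \dot Q=(x+s)Q-(1-\delta)B-N,\qquad \dot B=B-sQ+N, \tag{D8}$$
where
$$N=x\left(r_1-\tfrac12r_2\right)+\tfrac14\sum_{j=2}^{n-1}I_j(r_1+r_j-r_{j+1}).$$
Also $\dot r_j=kx(r_1+r_j-r_{j+1})$ for $2\le j\le n-1$, and $r_n=0$.

Let $X$ collect $x,s,\Phi,Q,B$, together with $\delta(c+M)$ and the $I_j,r_j$ for $j\ge2$. It solves a closed polynomial system whose coefficients are polynomials in $(\delta,k,\omega)$. Let $X_*$ be the point with $(x,s,\Phi,Q,B)=(\frac12,1,0,0,-\frac12)$ and all other coordinates zero.

**Step 3. Convergence on time windows.**

Call a subinterval of $[0,T]$ of length $4$ a *window*. Take any sequence of optimal trajectories with $T\to\infty$, and windows on which $\int(x-\frac12)^2\to0$. We claim that $X\to X_*$ uniformly on these windows, translated to $[-2,2]$.

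By (D3), $\int xs\le5$ on each window, while eventually $\int x\ge1$. So $s\le5$ at some point of the window. Since $-s\le\dot s\le2$, the functions $s$ are uniformly bounded there, and $x,s$ are uniformly Lipschitz. Hence $x\to\frac12$ uniformly. Equation (D5) then gives $s\to1$ uniformly, and $u=\dot s+xs$ converges weakly to $\frac12$. The coordinates $\delta(c+M)$, $I_j$ and $r_j$ tend to zero by Steps 1 and 2.

Let $\Theta$ be the larger of $1$ and the maximum of $|\Phi|,|Q|,|B|$ on the window. By (D8), along a subsequence $1/\Theta\to\iota\in[0,1]$, and $(\Phi,Q,B)/\Theta$ converges uniformly to a solution of
$$\dot{\bar\Phi}=-\tfrac12\bar Q,\qquad \dot{\bar Q}=\tfrac32\bar Q-\bar B-\tfrac\iota2,\qquad \dot{\bar B}=\bar B-\bar Q+\tfrac\iota2.$$
If $\bar\Phi$ were nonzero somewhere, $u$ would eventually equal $0$ or $2$ on a fixed interval. This contradicts its weak limit. So $\bar\Phi=\bar Q=0$ and $\bar B=-\iota/2$.

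The limit has maximum norm at most $\frac12$, so eventually $\Theta=1$, and $\iota=1$. This proves the claim.

**Step 4. Singular arcs.**

By Section D.1, $\Phi^{(4)}=\alpha(X)+\beta(X)u$. To evaluate the limiting coefficients, set $\delta=k=0$ and $\omega=1$, and set the coordinates $\delta(c+M)$, $I_j$, $r_j$ of $X$ to zero. Then $\dot x=1-x-xs$, $N=x$, and
$$\ddot\Phi=-(1-x+x^2)Q+x(B+x).$$
The coefficient of $u$ in $\Phi^{(4)}$ is
$$\partial_s\Phi^{(3)}=-x\,\partial_x\ddot\Phi+Q\,(\partial_Q\ddot\Phi-\partial_B\ddot\Phi),$$
which equals $-\frac14$ at $X_*$. Since $X_*$ is an equilibrium of the limiting system for $u=\frac12$, the limiting value of $\alpha$ is $\frac18$.

Consequently, on a fixed neighborhood of $X_*$ and for all large $T$,
$$\left|\alpha-\tfrac18\right|<\tfrac1{100},\qquad \left|\beta+\tfrac14\right|<\tfrac1{100}. \tag{D9}$$
As $u=2$ where $\Phi>0$ and $u=0$ where $\Phi<0$, these bounds imply (D1).

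Call a window *good* if (D9) and $|\Phi|<\varepsilon_0$ hold throughout it. By Step 3, there is an $\varepsilon_1>0$ such that, for large $T$, every window with $\int(x-\frac12)^2\le\varepsilon_1$ is good. By (D7), all but $O(\log T)$ windows with integer centers are good.

Lemma 3 gives $\Phi\equiv0$ on the middle half of each good window. There $u=-\alpha/\beta\in(0.4,0.6)$ almost everywhere. These middle halves cover a set of length $T-O(\log T)$, which proves (i) for the parameters (D2).

**Step 5. Infinitely many switches.**

By (D7), some window has $\int(x-\frac12)^2=O(T^{-1}\log T)$. On it, $X=X_*+o(1)$. Let $\mathcal I$ be the maximal closed interval that contains its middle half and on which $\Phi\equiv0$. The right endpoint $t_*$ of $\mathcal I$ is less than $T$, because $p_s(T)=0$.

On $\mathcal I$, equations (D8) give
$$Q=0,\qquad N=-(1-\delta)B,\qquad \dot B=\delta B.$$
Since $\delta T\to0$, we have $B=-\frac12+o(1)$, $N=\frac12+o(1)$ and $\dot N=o(1)$ throughout $\mathcal I$. There $r_1=\omega$ is constant, and $\dot I_j,\dot r_j=O(k)$ for $j\ge2$. The formula for $N$ therefore gives $x=\frac12+o(1)$ and $\dot x=o(1)$. By (D5), $s=1+o(1)$.

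Thus $X=X_*+o(1)$ on all of $\mathcal I$. In particular (D9) holds on $\mathcal I$, and (D1) holds near $t_*$.

The function $\Phi$ and its first three derivatives vanish at $t_*$. Suppose $\Phi\ge0$ on a right neighborhood of $t_*$. Then $\Phi^{(4)}\le0$ almost everywhere there, since it is negative where $\Phi>0$ and vanishes almost everywhere on $\{\Phi=0\}$. Taylor's formula gives $\Phi\le0$. So $\Phi\equiv0$ on that neighborhood, contradicting the maximality of $\mathcal I$. The same argument excludes $\Phi\le0$.

Hence $\Phi$ takes both signs in every right neighborhood of $t_*$, which proves (ii) for the parameters (D2).

**Step 6. An open set of positive parameters.**

Fix a large $T$, and keep the constant $4k\delta$ in the definition of $\Phi$ fixed. Take any sequence of positive parameter vectors converging to (D2), with optimal controls $u_l$.

Along a subsequence, $u_l$ converges weak-* to a control $u$, and the states and adjoints converge uniformly. The limit $u$ is optimal for (D2), because any competitor can be rescaled to satisfy the perturbed control bound. By Section D.1, the functions $\Phi_l,\alpha_l,\beta_l$ also converge uniformly.

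The inequalities defining a good window are strict, and (D9) still implies (D1) when $u_{\max}$ is close to $2$. The finitely many good windows of $u$ used in Steps 4 and 5 are therefore good for $u_l$ when $l$ is large. This gives (i) for $u_l$.

Let $t_l<T$ be the right endpoint of the maximal zero interval of $\Phi_l$ containing the middle half of the window chosen in Step 5. By uniform convergence, every limit point of $(t_l)$ belongs to $\mathcal I$. So (D9) holds for $u_l$ near $t_l$ when $l$ is large, and the sign argument of Step 5 gives (ii).

Thus no sequence of counterexamples converges to (D2). Both conclusions hold for all positive parameter vectors in some neighborhood of (D2), and these vectors form a nonempty open set. ∎
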